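# The Stability Limit of Constrained Adaptive Filtering with Impulsive Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust constrained adaptive filters, such as the constrained maximum correntropy criterion (CMCC) algorithm, suppress impulses by passing the error through a nonlinearity. In an antenna array, however, the impulses enter the input vector. This paper determines how impulsive the input can be before every error nonlinearity fails. The input consists of Gaussian thermal noise and a general interference with tail index $\alpha$. We prove that some nonzero nonlinearity makes the filter mean square stable if and only if $\alpha>(1+\sqrt{13})/2$ for real data, or $\alpha>(\sqrt{17}-1)/2$ for complex data. The impossibility holds for all measurable nonlinearities and all step-sizes, and one explicit nonconvex cost attains the limit. CMCC is far from this limit. Like the constrained least mean square algorithm it requires $\alpha>4$, and for $\alpha\le2$ its weights diverge in probability at every kernel bandwidth. Finally, for compound-Gaussian inputs, a bandwidth proportional to the weight norm lowers the threshold to $1$ for real data and to $0$ for complex data. No rule that selects the nonlinearity from past data has a lower threshold.

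## I. Introduction

Linearly constrained adaptive filtering began with Frost's beamformer [1], now called the *constrained least mean square* (CLMS) algorithm. Its mean square behavior with Gaussian inputs is well understood [2]. The usual protection against impulsive noise is to replace the squared error by another cost, which inserts a nonlinear function of the error into the update. Peng *et al.* [3] obtained the *constrained maximum correntropy criterion* (CMCC) algorithm in this way, and Tsakalides and Nikias [4] had earlier used fractional lower-order moments. Al-Naffouri and Sayed [5] studied general error nonlinearities and their optimal design for a given measurement noise.

The analysis in [3] assumes Gaussian inputs, and its beamforming experiment places alpha-stable noise in the reference signal. A Frost beamformer has no reference signal. Impulses reach it through the sensors, as in the array models of [4], [6]. An impulse then multiplies the update as well as entering the error. If it arrives near a null of the beampattern, the error is small and the nonlinearity does not reject it. This raises a basic design question: which error criteria keep the filter stable, and for how heavy a tail does any such criterion exist?

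Several earlier results bear on this question. Chen *et al.* [7] showed that a scalar, noise-free correntropy filter does not diverge for any input distribution, and they left the vector case open. The danger of outlying inputs is familiar in robust regression [8], and it motivates normalized algorithms for stable processes [9]. For constant-step stochastic gradient descent, stationary tails and moments have been studied for least squares [10], [11]. Exact tail laws are known under a restoring force that grows at least linearly [12], and scaling limits are known for costs growing between linearly and quadratically [13]. These works analyze given costs. To our knowledge, no stability limit over all error criteria has been found. The optimal cost obtained below has a restoring force that vanishes at infinity.

This paper makes three contributions.

- First, we find the exact tail index at and below which no error criterion is mean square stable, together with a criterion that is stable everywhere above it (Theorem 1). The impulses may be isotropic, independent across sensors, or concentrated on jammer directions.
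- Second, we determine exactly when CMCC can have a steady state, and which moments of that state are finite (Theorem 2).
- Finally, we address the bandwidth selection problem raised in [3] from the viewpoint of stability, and give a rule with the best possible threshold for compound-Gaussian inputs (Theorem 3).

Two known ideas enter the proofs. The principle that a stationary moment requires a higher moment of the increments goes back to Kiefer and Wolfowitz [14]. Negative powers of a distance are used as Lyapunov functions in the manner of Eskin and Margulis [15].

Section II defines the algorithms. Section III proves the stability limit, Section IV treats CMCC, and Section V concludes. Three technical derivations are given in the appendices.

## II. Constrained Filters with an Error Nonlinearity

### A. The Algorithm

The data take values in $\mathbb K=\mathbb R$ or $\mathbb C$. Put $\beta=1$ in the real case and $\beta=2$ in the complex case. The weight vector $W\in\mathbb K^M$ is restricted to the feasible set $\mathcal F=\{W:C^HW=f\}$, where $C$ is $M\times K$ of rank $K<M$ and $f\ne0$. Let

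$$P=I-C(C^HC)^{-1}C^H,\qquad Q=C(C^HC)^{-1}f .$$

Given inputs $X(n)$, a step-size $\eta>0$ and $W(0)\in\mathcal F$, the filter is

$$y(n)=X^H(n)W(n-1),\qquad W(n)=P\big[W(n-1)-\eta\,\psi(y(n))X(n)\big]+Q. \tag{1}$$

A *nonlinearity* is any Borel function $\psi:\mathbb K\to\mathbb K$ that is not zero almost everywhere. No symmetry, continuity or growth condition is imposed.

In (1) the reference signal is zero and the error is $-y(n)$. A reference can be appended to $X(n)$ as one more coordinate whose weight is constrained to equal $-1$. Thus (1) also covers system identification, with or without further constraints, when the assumptions below hold for the augmented input.

### B. Error Criteria

The CMCC algorithm with kernel bandwidth $\sigma>0$ corresponds to

$$\psi(y)=y\exp\big(-|y|^2/2\sigma^2\big). \tag{2}$$

For $0<p\le2$, we say that $\psi$ has *order $p$* if $\psi(y)=g(|y|)y$ with $g\ge0$ and, for some $c,c'>0$,

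$$c\,|y|(1+|y|)^{p-2}\le|\psi(y)|\le c'(1+|y|)^{p-1}. \tag{3}$$

The associated cost grows like $|y|^p$. CLMS has order 2, while the sign, Huber and log-cosh algorithms have order 1. An example of each order, taken from the loss family in [16], is

$$\psi(y)=y\big(1+|y|^2/\sigma^2\big)^{p/2-1}. \tag{4}$$

Table I summarizes the results.

**Table I.** Mean square stability is possible exactly when the tail index exceeds the listed value.

| Criterion | Real data | Complex data |
|---|---|---|
| CLMS | 4 | 4 |
| CMCC, any fixed bandwidth | 4 | 4 |
| Sign, Huber, log-cosh | 3 | 3 |
| **Best of all fixed nonlinearities** | $(1+\sqrt{13})/2\approx2.303$ | $(\sqrt{17}-1)/2\approx1.562$ |
| CMCC, bandwidth proportional to the weight norm (compound-Gaussian input) | 1 | 0 |

## III. Convergence Analysis

We use two assumptions.

1. The inputs are independent copies of $X=Z+N$. Here $N$ is white Gaussian thermal noise of positive variance, circular if $\mathbb K=\mathbb C$. The vector $Z$ is independent of $N$ and contains all signals and interference.
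2. The input has tail index $\alpha>0$. That is, there are $c_0,c_1,c_2>0$ such that, with $\Omega=\{\|PX\|\ge c_0\|X\|\}$,
$$\Pr\{\|X\|>t\}\le c_2t^{-\alpha},\qquad \Pr\{\|X\|>t,\ \Omega\}\ge c_1t^{-\alpha}\qquad(t\ge1).$$

The event $\Omega$ requires that some impulses arrive away from the constrained directions. Assumption 2) covers alpha-stable ($\alpha<2$) and Student-$t$ noise, whether isotropic or independent across sensors. It also covers a single jammer of either type whose steering vector is outside the range of $C$.

The sequence $W(n)$ is a Markov chain on $\mathcal F$, and a *steady state* is an invariant probability distribution $\pi$.

We call the filter *mean square stable* if it has a steady state with finite second moment and the following holds from Lebesgue-almost every $W(0)$: the law of $W(n)$ converges to $\pi$ in total variation, and the mean square deviation (MSD) $E\|W(n)-W_o\|^2$ converges to its value under $\pi$ for every fixed $W_o$.

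We call it *mean square divergent* if $E\|W(n)\|^2\to\infty$ from every $W(0)$, infinite values being allowed.

Define

$$\alpha_*=\frac{3+\sqrt{9+4\beta}}2-\beta,\qquad p_*=\frac{5-\sqrt{9+4\beta}}2,\qquad \alpha_c(p)=\max\{p(4-p),\ 4-p-\beta\}.$$

On $(0,2]$, the function $\alpha_c$ has its unique minimum $\alpha_*$ at $p_*$. Numerically, $p_*\approx0.697$ for real data and $p_*\approx0.438$ for complex data.

**Theorem 1.** *Let assumptions 1) and 2) hold.*

*(a) If $\alpha\le\alpha_*$, then (1) is mean square divergent for every nonlinearity and every step-size.*

*(b) If $\alpha>\alpha_*$, then (1) with the nonlinearity (4) and $p=p_*$ is mean square stable for every step-size.*

*(c) More generally, let $\psi$ have order $p$. If $\alpha\le\alpha_c(p)$, the filter is mean square divergent for every step-size. If $\alpha>\alpha_c(p)$, it is mean square stable for every step-size when $p<2$, and for all sufficiently small step-sizes when $p=2$.*

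**Remark:** The formula for $\alpha_c$ has an informal explanation. A weight vector thrown to norm $t$ needs about $t^{2-p}$ iterations to return, so the excursion adds $t^{4-p}$ to the accumulated squared deviation. An impulse of size $u$ usually causes a step of size $u^p$. With probability about $u^{-\beta}$ it falls into a null and causes a step of size $u$. These two events require input moments of orders $p(4-p)$ and $4-p-\beta$, respectively. Lowering $p$ weakens the visible impulses but slows the recovery from the hidden ones.

Part (b) is a case of (c), so we prove (a) and (c).

Rescaling $W$ and $X$ preserves the classes of nonlinearities above. We may therefore take $\|Q\|=1$ and let the real coordinates of $N$ be standard Gaussian.

For one iteration started at $W\in\mathcal F$, write

$$y=X^HW,\quad \Delta=-\eta\psi(y)PX,\quad W_1=W+\Delta,\quad r=\|W\|\ge1,\quad r_1=\|W_1\|,\quad A=1+\|Z\|.$$

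Expectation over this iteration is $E_W$, or simply $E$, and $\mathcal TV(W)=E_WV(W_1)$. Constants, including those in $\lesssim$ and $O(\cdot)$, may depend on the model, the algorithm and the exponents, but not on $W$. Where a power of $\eta$ is displayed, its coefficient does not depend on $\eta$.

Let $\perp$ denote the component orthogonal to $W$. Then

$$X=W\bar y/r^2+Z_\perp+N_\perp,\qquad \|X\|\le|y|/r+A+\|N_\perp\|, \tag{5}$$

and $N_\perp$ is independent of $(Z,y)$. Given $Z$, the density of $y$ is $q(y|Z)=r^{-\beta}\phi\big((y-Z^HW)/r\big)$, where $\phi$ is the standard Gaussian density on $\mathbb K$. Since $|Z^HW|\le r\|Z\|$, for each $j\ge0$ we have

$$q(y|Z)\lesssim r^{-\beta}\min\{1,\ rA/|y|\}^j . \tag{6}$$

Restricting to bounded $Z$ gives a lower bound for the unconditional density:

$$q(y)\gtrsim r^{-\beta}\qquad\text{for }|y|\le r. \tag{7}$$

The following lemma is proved in Appendix A.

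**Lemma 1.** *For every nonlinearity and step-size:*

*(i) For each ball $B\subset\mathcal F$ there is $\epsilon>0$ such that, from every $W\in B$, the law of $W_1$ dominates $\epsilon$ times the uniform distribution on $B$.*

*(ii) From any $W(0)$, either $\|W(n)\|\to\infty$ in probability, or there are a steady state $\pi$ and $\epsilon>0$ with $\liminf_nE\|W(n)\|^2\ge\epsilon\int r^2\,d\pi$.*

### A. Mean Square Divergence

By Lemma 1(ii), it suffices to rule out a steady state with finite second moment. The proof repeatedly improves a moment bound on the steps. A finite moment limits the size of $\psi$. This limits how fast the weights can return from far away, which in turn forces a higher moment to be finite.

Let $B_0=\{W\in\mathcal F:\|PW\|\le3/c_0\}$, and define

$$I_k=\int_{B_0}E_W\|\Delta\|^k\,dW,\qquad \Psi_k(t)=\int_{|y|\le t}|\psi(y)|^k\,dy .$$

The constants in the next two lemmas are uniform for $k$ in bounded sets.

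**Lemma 2.** *If $\pi$ is a steady state and $k\ge1$, then*

$$I_k\lesssim1+\int r^{k-1}E_W(r-r_1)_+\,d\pi. \tag{8}$$

*Proof.* Draw $W$ from $\pi$. Since $r$ and $r_1$ have the same law,
$$\Pr\{r\le t<r_1\}=\Pr\{r_1\le t<r\}$$
for every $t$. Multiplying by $kt^{k-1}$ and integrating gives, in $[0,\infty]$,

$$E(r_1^k-r^k)_+=E(r^k-r_1^k)_+\le kE\big[r^{k-1}(r-r_1)_+\big].$$

For $W\in B_0$ we have $\|\Delta\|^k\le(r+r_1)^k\lesssim1+(r_1^k-r^k)_+$. Finally, Lemma 1(i), applied to a large ball, shows that $\pi$ dominates a positive multiple of Lebesgue measure on $B_0$. ∎

**Lemma 3.** *For $k\ge\beta$,*

$$I_k\gtrsim E\big[\|X\|^{k-\beta}\,\Psi_k(\|X\|);\ \Omega\big]. \tag{9}$$

*If $I_k<\infty$, then $k<\alpha+\beta$ and, for all $W\in\mathcal F$,*

$$E_W\big[\|\Delta\|^k\mid Z\big]\lesssim I_k\,r^{\alpha-k}A^{\alpha+\beta}. \tag{10}$$

*Proof.* Fix $x\ne0$ with $\|Px\|\ge c_0\|x\|$, and let $W$ be uniform on $B_0$. Then
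$$x^HW/\|x\|=a+b\,u^HPW,$$
where $|a|\le1$, $c_0\le b\le1$ and $u=Px/\|Px\|$. The density of $u^HPW$ is bounded below on the ball of radius $2/c_0$ in $\mathbb K$. Hence the density of $x^HW/\|x\|$ is bounded below on the unit ball, uniformly in $x$. It follows that

$$\int_{B_0}|\psi(x^HW)|^k\,dW\gtrsim\|x\|^{-\beta}\Psi_k(\|x\|).$$

Multiplying by $\eta^k\|Px\|^k$ and averaging over $x$ proves (9).

Suppose $I_k<\infty$. The function $\Psi_k$ is nondecreasing and eventually positive, and $E[\|X\|^\alpha;\Omega]=\infty$. So (9) forces $k<\alpha+\beta$. Restricting (9) to $\|X\|>t$ gives

$$\Psi_k(t)\lesssim I_k\,t^{\alpha+\beta-k}\qquad(t\ge1).$$

Now split the range of $y$ into the ball $|y|\le rA$, indexed by $i=0$, and the shells $2^{i-1}rA<|y|\le2^irA$ for $i\ge1$. By (5) and (6), the $i$th region contributes to the left side of (10) at most a constant times

$$(2^iA)^k\,r^{-\beta}2^{-ij}\,\Psi_k(2^irA)\lesssim2^{i(\alpha+\beta-j)}I_k\,r^{\alpha-k}A^{\alpha+\beta}.$$

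Take $j=\alpha+\beta+1$ and sum over $i$. ∎

**Proposition 1.** *Let $\alpha\le4$ and $k_\alpha=2+\sqrt{4-\alpha}$. If there is a steady state with finite second moment, then $I_{k_\alpha}<\infty$.*

*Proof.* Since $(r-r_1)_+\le r$, Lemma 2 gives $I_2<\infty$.

Suppose that $k\ge2$ and $I_k<\infty$. For $0<\theta\le1$ we have $(r-r_1)_+\le\min\{r,\|\Delta\|\}\le r^{1-\theta}\|\Delta\|^\theta$. Conditional Jensen's inequality and (10) give

$$E_W(r-r_1)_+\lesssim I_k^{\theta/k}\,r^{1-\theta(2-\alpha/k)}\,EA^{\theta(\alpha+\beta)/k}.$$

Inserting this in (8) and using $\int r^2d\pi<\infty$, we obtain

$$I_{k'}\lesssim1+I_k^{\theta/k}\,EA^{\theta(\alpha+\beta)/k},\qquad k'=2+\theta(2-\alpha/k)\in[2,4]. \tag{11}$$

The right side is finite whenever $\theta<\alpha k/(\alpha+\beta)$.

Let $\kappa=\sup\{k:I_k<\infty\}$. By Lemma 3, $2\le\kappa\le\alpha+\beta$. We claim that $\kappa>1+\beta/\alpha$. Otherwise $\alpha\le\beta$ and $\alpha\kappa/(\alpha+\beta)\le1$. In (11), let $k\uparrow\kappa$, or take $k=2$ if $\kappa=2$, and let $\theta\uparrow\alpha\kappa/(\alpha+\beta)$. This gives

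$$\kappa\ge2+\frac{\alpha(2\kappa-\alpha)}{\alpha+\beta},\qquad\text{that is,}\qquad \kappa(\beta-\alpha)\ge2(\alpha+\beta)-\alpha^2 .$$

The left side of the last inequality is at most $\beta^2-\alpha^2$. Hence $\beta^2\ge2\alpha+2\beta$, which is false for $\beta\le2$. This proves the claim.

Choose $k_0\ge2$ with $I_{k_0}<\infty$ and $k_0>1+\beta/\alpha$. If $k_0\ge k_\alpha$, we are done. Otherwise put
$$k_{i+1}=4-\alpha/k_i.$$
Because $k_\alpha$ is the larger root of $k(4-k)=\alpha$, the sequence $k_i$ increases to $k_\alpha$.

Apply (11) with $\theta=1$. The moments $EA^{(\alpha+\beta)/k_i}$ are bounded by $EA^{(\alpha+\beta)/k_0}<\infty$, so

$$I_{k_{i+1}}\le c\,\big(1+I_{k_i}^{1/2}\big)$$

with $c$ independent of $i$. Thus $\sup_iI_{k_i}<\infty$, and Fatou's lemma gives $I_{k_\alpha}<\infty$. ∎

*Proof of Theorem 1(a).* If the filter is not mean square divergent and $\alpha\le4$, then Lemma 1, Proposition 1 and Lemma 3 give

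$$2+\sqrt{4-\alpha}<\alpha+\beta .$$

The left side decreases in $\alpha$, the right side increases, and they are equal at $\alpha_*$. Hence $\alpha>\alpha_*$. ∎

For part (c), we record two estimates. If $\psi$ has order $p$ and $\alpha>\max\{1,p\}$, then

$$E[\bar y\psi(y)]\gtrsim r^p,\qquad E\big[|\psi(y)|\,\|X\|\big]\lesssim r^{p-1}. \tag{12}$$

The first follows from (3) and (7) on $r/2\le|y|\le r$. For $p\ge1$, the second follows from $|y|\le r\|X\|$. For $p<1$, use $|\psi(y)|\lesssim|y|^{p-1}$ and (5), together with $E|y|^p\lesssim r^p$ and $E[|y|^{p-1}\mid Z]\lesssim r^{p-1}$.

*Proof of divergence in Theorem 1(c).* Since $\alpha_c\le4$, we may assume $\alpha\le4$. Suppose there is a steady state with finite second moment.

By (3), $\Psi_k(t)\gtrsim t^{(p-1)k+\beta}$ for large $t$. Proposition 1 and (9) then force $pk_\alpha<\alpha$. Since $\alpha/k_\alpha=2-\sqrt{4-\alpha}$, this means $\alpha>p(4-p)$. That settles the case $p\ge1$.

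If $p<1$, part (a) gives $\alpha>1$, so (12) yields $E_W(r-r_1)_+\lesssim r^{p-1}$. By Lemma 2, $I_{4-p}<\infty$. By Lemma 3, $\alpha>4-p-\beta$. Thus $\alpha>\alpha_c(p)$ in every case. ∎

**Remark:** The bound $\alpha>p(4-p)$ used only a lower bound on $|\psi|$ at large arguments. Taking $p=1$, every nonconstant convex cost that depends only on $|y|$ requires $\alpha>3$. An optimal cost of this form is necessarily nonconvex.

### B. Mean Square Stability

By Lemma 1(i), the chain is Lebesgue-irreducible and aperiodic, and balls are small sets. The $f$-norm ergodic theorem [17, Theorem 14.0.1] therefore applies in the following form.

**Drift criterion.** *Let $s\ge0$, and let $V:\mathcal F\to[0,\infty]$ be finite almost everywhere. Suppose that $\mathcal TV\le V-cr^s+b\mathbf 1_B$ wherever $V<\infty$, for some $c,b>0$ and some ball $B$. Then there is a unique steady state $\pi$, and $\int r^sd\pi<\infty$. Moreover, whenever $V(W(0))<\infty$,*
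$$\sup_{|h|\le r^s}\Big|Eh(W(n))-\int h\,d\pi\Big|\to0 .$$

For $k\ge2$, Taylor's formula and $PW=W-Q$ give the energy inequality

$$r_1^k\le r^k-k\eta\,r^{k-2}\operatorname{Re}\big[\psi(y)(\bar y-Q^HX)\big]+b_k\big(r^{k-2}\|\Delta\|^2+\|\Delta\|^k\big), \tag{13}$$

where $b_k$ is bounded for bounded $k$.

*Proof of stability in Theorem 1(c).* Let $\alpha>\alpha_c(p)$ and $k=4-p$. For every $\epsilon>0$,

$$r^{k-2}\|\Delta\|^2\le\epsilon r^{k-1}\|\Delta\|+\epsilon^{2-k}\|\Delta\|^k .$$

Take expectations in (13), use (12), and choose $\epsilon$ small. This gives

$$\mathcal Tr^k\le r^k-c\eta r^2+O(\eta r)+c'E_W\|\Delta\|^k, \tag{14}$$

with $c,c'>0$ independent of $\eta$.

*Case $1\le p\le2$.* Since $pk<\alpha$, (3) gives $E_W\|\Delta\|^k\lesssim\eta^kr^{(p-1)k}$. If $p<2$, then $(p-1)(4-p)<2$. If $p=2$, the bound is $O(\eta^2r^2)$, which is absorbed for small $\eta$. In either case the drift criterion holds with $V=r^k$ and $s=2$.

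*Case $p<1$.* Since $\alpha>\max\{pk,k-\beta\}$, we can choose
$$0<\gamma<\min\{\beta,(1-p)k\}\quad\text{with}\quad k-\gamma<\alpha .$$
By (3), $|\psi(y)|^k\lesssim|y|^{-\gamma}$, and so

$$E_W\|\Delta\|^k\lesssim\eta^kH(W),\qquad H(W)=E\big[\|PX\|^k\,|X^HW|^{-\gamma}\big]. \tag{15}$$

On each ball, $\int|x^HW|^{-\gamma}dW\lesssim\|Px\|^{-\gamma}$. Hence $H$ is locally integrable and finite almost everywhere.

The function $H$ can be unbounded, because the filter may place a null on a jammer. However, thermal noise prevents the filter from holding the null too precisely. Appendix B proves that

$$\mathcal TH(W)\lesssim r^{2-p}\qquad\text{for all }W\in\mathcal F. \tag{16}$$

By (14) and (15), $\mathcal Tr^k\le r^k-cr^2+O(r)+bH$ for some $c,b>0$. With $V=r^k+bH$, (16) gives

$$\mathcal TV\le V-cr^2+O(r^{2-p}).$$

The drift criterion applies with $s=2$. This completes the proof of Theorem 1. ∎

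**Remark:** The exceptional null set of initial weights cannot be removed in general. If $W(0)$ places an exact null on a jammer of infinite variance, the first step can already have infinite variance.

### C. Steady-State MSD

The optimal criterion also recovers the usual beamformer when that beamformer is well defined. Suppose that, given a random scale $S\ge0$, the input is zero-mean Gaussian (circular if complex) with covariance

$$\mathbf R_0+S^2\mathbf R_1,\qquad \mathbf R_0,\mathbf R_1\text{ positive definite}. \tag{17}$$

This *compound-Gaussian* model includes Gaussian sources and thermal noise plus isotropic alpha-stable noise. It satisfies assumptions 1) and 2) when $\Pr\{S>t\}\asymp t^{-\alpha}$.

We call it *elliptical* if $\mathbf R_0=\mathbf R_1=\mathbf R$. In that case put

$$W_{opt}=\mathbf R^{-1}C(C^H\mathbf R^{-1}C)^{-1}f,\qquad\tilde W=W-W_{opt}.$$

We have $E[X\mid y,S]=\mathbf RW\bar y/(W^H\mathbf RW)$ and $P\mathbf RW_{opt}=0$. Therefore

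$$E[\tilde W^H\Delta]=-\eta\,\frac{E[\bar y\psi(y)]}{W^H\mathbf RW}\,\tilde W^H\mathbf R\tilde W. \tag{18}$$

**Corollary 1.** *For elliptical inputs with $\alpha>\alpha_*$ and a nonlinearity of order $p_*$, the steady-state MSD about $W_{opt}$ is $O(\eta)$ as $\eta\to0$.*

*Proof.* Take $k=4-p_*$ and $\gamma$ as above. Here $H\lesssim E(1+S)^{k-\gamma}$ is bounded, so $E\|\Delta\|^k\lesssim\eta^k$ and $E\|\Delta\|^2\lesssim\eta^2$.

Let $V=(1+\|\tilde W\|^2)^{k/2}$, and note that $1+\|\tilde W\|^2\asymp r^2\ge r^{k-2}$. Taylor's formula, (12) and (18) give

$$\mathcal TV\le V-c\eta\|\tilde W\|^2+O\big(\eta^2(1+\|\tilde W\|^2)\big).$$

For small $\eta$, summing over iterations bounds the long-run average MSD by $O(\eta)$. By Theorem 1, this average is the steady-state MSD. ∎

## IV. Application to CMCC Beamforming

Throughout this section, $\psi$ is the correntropy nonlinearity (2).

### A. Fixed Kernel Bandwidth

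**Theorem 2.** *Let assumptions 1) and 2) hold, and fix $\sigma>0$.*

*(a) If $\alpha\le2$, CMCC has no steady state, and $\|W(n)\|\to\infty$ in probability for every $\eta$ and $W(0)$.*

*(b) If $\alpha>2$, there is $\eta_0>0$ such that CMCC has a unique steady state for $\eta<\eta_0$. Its moment of order $s\ge0$ is finite if and only if $s<\alpha-2$.*

*(c) If $\alpha\le4$, CMCC is mean square divergent for every $\eta$. If $\alpha>4$, it is mean square stable for $\eta<\eta_0$.*

*Proof.* We begin with the negative statements. Suppose that a steady state has a finite moment of order $s\ge0$. Expanding $\|W+\Delta\|^2$ gives
$$r^2-r_1^2\le U:=2\eta|\psi(y)|(|y|+\|X\|).$$
Let $0<\theta\le1$ and $\theta<\alpha$. Then

$$(r-r_1)_+\le\min\{r,U/r\}\le r^{1-2\theta}U^\theta,$$

and $EU^\theta\lesssim r^{-\beta}$ by (5) and (6). Lemma 2 gives $I_{s+2\theta+\beta}<\infty$, and Lemma 3 gives $s+2\theta<\alpha$.

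If $\alpha\le1$, the choice $\theta=3\alpha/4$ is a contradiction. So $\alpha>1$, and $\theta=1$ gives $s<\alpha-2$. With Lemma 1(ii), this proves all the negative statements.

Now let $\alpha>2$, $0\le s<\alpha-2$ and $k=s+2+\beta$. By (5)–(7),

$$E[\bar y\psi(y)]\asymp r^{-\beta},\qquad E\|\Delta\|^2\lesssim\eta^2r^{-\beta}.$$

Since $\int\psi=0$ and $\phi$ is Lipschitz, $|E[\psi(y)\mid Z]|\lesssim r^{-\beta-1}$. By (5), $Q^HX=\bar y/r^2+Q^HZ_\perp+Q^HN_\perp$. Hence

$$\big|E[\psi(y)Q^HX]\big|\lesssim r^{-\beta-1}.$$

Therefore (13) gives, for $\eta$ below some $\eta_0$,

$$\mathcal Tr^k\le r^k-cr^s+O(r^{s-1})+b_kE_W\|\Delta\|^k. \tag{19}$$

One $\eta_0$ serves for all $s$, because $k<\alpha+\beta$.

Choose $\gamma\in(0,\beta)$ with $k-\gamma<\alpha$. For $T>0$, let $H_T$ be defined as $H$ in (15), with the expectation restricted to $\|X\|>T$. It is finite almost everywhere. By (6) and $|\psi(y)|^k\lesssim|y|^{-\gamma}$,

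$$E_W\|\Delta\|^k\lesssim T^kr^{-\beta}+H_T(W). \tag{20}$$

Appendix C provides $c_3,c_4>0$ such that, for all $z$ and $W$ with $Pz\ne0$ and $z^HW\ne0$,

$$E_W\big[r_1^\beta|z^HW_1|^{-\gamma}\big]\le(r^\beta-c_3)\,|z^HW|^{-\gamma}+c_4\big(\|z\|/\|Pz\|^2\big)^\gamma. \tag{21}$$

Multiply by $\|Pz\|^k$ and integrate over $\|z\|>T$ with respect to the law of $X$. Since $k\ge2\gamma$, wherever $H_T<\infty$ we get

$$\mathcal T(r^\beta H_T)\le(r^\beta-c_3)H_T+c_4\epsilon_T,\qquad\epsilon_T=E\big[\|X\|^{k-\gamma};\ \|X\|>T\big].$$

Put $V=r^k+b\,r^\beta H_T$, with $b$ large and independent of $T$. Together with (19) and (20), this gives

$$\mathcal TV\le V-cr^s+O(r^{s-1}+T^kr^{-\beta})+bc_4\epsilon_T .$$

Since $\epsilon_T\to0$, we can fix $T$ with $bc_4\epsilon_T\le c/2$. The drift criterion then proves the positive statements. ∎

**Remark:** The constraint fixes the gain in the look direction, while the thermal noise power at the output is proportional to $\|W\|^2$. With alpha-stable sensor noise, the output signal-to-noise ratio of CMCC therefore tends to zero in probability. This is a long-time statement, and a short run need not reveal it. It does not conflict with [3], whose analysis concerns Gaussian inputs.

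### B. Parameter Selection

CMCC fails because it rejects almost every sample once the weights are large. This suggests the bandwidth $\sigma\|W(n-1)\|$, which gives

$$W(n)=P\Big[W(n-1)-\eta\exp\Big(-\frac{|y(n)|^2}{2\sigma^2\|W(n-1)\|^2}\Big)y(n)X(n)\Big]+Q. \tag{22}$$

The constraint keeps this bandwidth at least $\sigma\|Q\|$. The extra cost is $O(M)$ operations per iteration.

**Theorem 3.**

*(a) Suppose that assumption 1) holds with $E\|X\|^2<\infty$, or that (17) holds with $E(1+S)^{2-\beta}<\infty$. Then, for each $\sigma$ and all sufficiently small $\eta$, (22) is mean square stable, with convergence from every initial weight. For elliptical inputs its steady-state MSD about $W_{opt}$ is $O(\eta)$.*

*(b) Suppose that (17) holds with real data and $ES=\infty$. Let the function $\psi$ and the step-size in (1) be chosen at each iteration by any measurable rule based on past data. Then $\sup_nE\|W(n)\|^2=\infty$, unless the filter almost surely never moves.*

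For complex data, part (a) places no condition on $S$.

*Proof.* (a) For a unit vector $u$, put $\zeta=X^Hu$, and define

$$m_1=\inf_uE[\bar\zeta\psi(\zeta)],\qquad m_2=\sup_uE\big[|\psi(\zeta)|^2\|X\|^2\big].$$

By continuity and compactness, $m_1>0$. If $E\|X\|^2<\infty$, then $m_2<\infty$ because $\psi$ is bounded.

Under (17), the conditional covariance $\Sigma$ has all its eigenvalues of order $(1+S)^2$. Given $S$, write
$$X=\Sigma u\,\bar\zeta/(u^H\Sigma u)+X',$$
with $X'$ independent of $\zeta$. The first term is $O(|\zeta|)$, and $E[\|X'\|^2\mid S]\lesssim(1+S)^2$. The conditional density of $\zeta$ is $O((1+S)^{-\beta})$. Hence $m_2\lesssim E(1+S)^{2-\beta}<\infty$.

In (22), $\Delta=-\eta r\psi(\zeta)PX$ with $u=W/r$. Therefore

$$\mathcal Tr^2\le(1-2\eta m_1+\eta^2m_2)\,r^2+2\eta\sqrt{m_2}\,r .$$

Lemma 1(i) remains valid, because the nonlinearity in (22) is bounded above and away from zero on $1\le|y|\le2$, uniformly for bounded $W$. So the drift criterion holds with $V=r^2$ for $\eta<2m_1/m_2$.

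For elliptical inputs, apply (18) to the nonlinearity in (22). For small $\eta$ this gives
$$\mathcal T\|\tilde W\|^2\le(1-c\eta)\|\tilde W\|^2+O(\eta^2),$$
and the MSD bound follows.

(b) Condition on a past for which the chosen update is not almost surely zero. Then the chosen $|\psi|$ is bounded away from zero on some bounded set $Y$ of positive measure. Let $v$ be a unit vector in the range of $P$. It is not parallel to $W$, because $f\ne0$.

Given $(S,y)$, the variance of $v^TX$ is therefore at least $c(1+S)^2$. Also $\Pr\{y\in Y\mid S\}\ge c/(1+S)$. Here $c>0$ depends only on the past. So the conditional mean square of the step is at least a positive multiple of $E(1+S)=\infty$. If such pasts have positive probability at time $n$, then $E\|W(n)-W(n-1)\|^2=\infty$. ∎

## V. Conclusion

Changing the error criterion protects a constrained adaptive filter against impulsive inputs only up to an exact limit. The tail index must exceed $(1+\sqrt{13})/2$ for real data and $(\sqrt{17}-1)/2$ for complex data, and a fractional-power cost attains this limit. Correntropy with a fixed bandwidth has the same mean square threshold as the squared error. Passing the limit requires more than a fixed function of the current error. For compound-Gaussian inputs, tying the bandwidth to the weight norm gives the best threshold available from past data.

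The analysis assumes independent input vectors, and the lower bounds do not cover updates normalized by the current input, such as those in [9]. Two questions remain open: the limit for tapped-delay-line inputs, and the best rule based on past data when the impulses come from discrete directions.

## Appendix A: Proof of Lemma 1

(i) Choose a bounded set $Y\subset\mathbb K$ of positive measure on which $|\psi|$ is bounded above and away from zero.

By assumption 1), the pair $(X^HQ,PX)$ has a continuous positive density on $\mathbb K\times\operatorname{range}P$. Since $y=X^HQ+(PX)^HW$, the density of $(y,PX)$ is bounded below on bounded sets, uniformly for $W\in B$.

Let $y\in Y$ and $W,W'\in B$. The filter moves to $W'$ when $PX=(W-W')/(\eta\psi(y))$. This value lies in a fixed bounded set, and its Jacobian with respect to $W'$ is bounded away from zero. Changing variables and integrating over $Y$ proves (i).

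(ii) Suppose that $\Pr\{W(n)\in B\}\not\to0$ for some ball $B$. Enlarge $B$ to contain $W(0)$, and let $\nu$ be uniform on $B$.

By (i), we may use the splitting construction of [18]. At each visit to $B$, with probability $\epsilon$, the chain regenerates by drawing its next state from $\nu$. The regeneration times form a delayed, possibly terminating, renewal sequence. It is aperiodic, because a gap equals one with probability $\epsilon$.

The probability of a regeneration at time $n+1$ is $\epsilon\Pr\{W(n)\in B\}$. By the renewal theorem, this tends to zero unless the gaps are almost surely finite with finite mean. So the gaps have finite mean.

An aperiodic regenerative process with finite mean cycle length converges in total variation [19, Chapter VI]. Thus the law of the chain started from $\nu$ converges to some $\pi$, which is necessarily invariant. Finally, (i) gives
$$E\|W(n)\|^2\ge\epsilon\,E_\nu\|W(n-1)\|^2.$$
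Truncating $r^2$, letting $n\to\infty$ and then removing the truncation proves (ii). ∎

## Appendix B: Derivation of (16)

We first collect estimates that are also used in Appendix C. All constants are independent of the vector $z$ below.

*1) Geometry.* Fix $z$ with $v=Pz\ne0$, and put

$$\ell=z^HW,\qquad\ell_1=z^HW_1=\ell-\eta\psi(y)\,v^HX,\qquad\tau=\|v_\perp\|,\qquad D=A+|y| .$$

Since $v$ is orthogonal to $Q$, we have $|v^HW|\le\|v\|\sqrt{r^2-1}$. Hence

$$\tau\ge\|v\|/r. \tag{23}$$

Moreover, at least one of the following holds:

$$\text{(I) }\tau\ge\|v\|/2,\qquad\text{(II) }\|z\|>r\|v\|/4,\qquad\text{(III) }|\ell|>r\|v\|/4. \tag{24}$$

Indeed, if (II) and (III) fail, then $|v^HW|=|\ell-z^HQ|\le r\|v\|/2$, which gives (I).

*2) Gaussian smoothing.* Given $(Z,y)$, (5) and (23) show that $v^HX=\tau(\mu+G)$, where $G$ is standard Gaussian in $\mathbb K$ and $1+|\mu|\le D$.

For every $0<\gamma<\beta$, we have $\sup_aE|a+G|^{-\gamma}<\infty$. Therefore

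$$E\big[|\ell_1|^{-\gamma}\mid Z,y\big]\lesssim\big(\eta\tau|\psi(y)|\big)^{-\gamma}. \tag{25}$$

When $\ell\ne0$, define

$$t=\eta\tau\psi(y)/\ell,\qquad F=E\big[|\ell_1/\ell|^{-\gamma}\mid Z,y\big]=E_G|1-t(\mu+G)|^{-\gamma}.$$

With $\delta=1-\gamma/2\in(0,1)$, we claim that

$$F\lesssim|t|^{-\gamma},\qquad F\lesssim D^\gamma,\qquad F-1\lesssim|t|^\delta D^{2-\delta}. \tag{26}$$

The first bound is (25). It implies the other two when $|t|D>1/4$, since $\gamma+\delta=2-\delta$.

Suppose $|t|D\le1/4$. On $\{|tG|\le1/4\}$, the integrand defining $F$ is at most $1+O(|t|(|\mu|+|G|))$. On the complement, use Hölder's inequality and the first bound with an exponent $\gamma'\in(\gamma,\beta)$. The contribution is at most a constant times

$$|t|^{-\gamma}\Pr\{|G|>1/(4|t|)\}^{1-\gamma/\gamma'}\lesssim|t| .$$

So $F-1\lesssim|t|D$, and (26) follows in this case as well.

*3) Proof of (16).* Let $p<1$, $k=4-p$ and $\gamma$ be as in Section III-B. It suffices to show that

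$$\|v\|^kE|\ell_1|^{-\gamma}\lesssim\|z\|^{k-\gamma}r^{2-p}. \tag{27}$$

Integrating (27) over $z$ with the law of $X$ then gives (16), since $k-\gamma<\alpha$.

By (3), $1/|\psi(y)|\lesssim(1+|y|^{-1})D^{1-p}$. Also

$$E\big[(1+|y|^{-1})^\gamma D^a\big]\lesssim r^a\qquad(0\le a<\alpha).$$

To see this, use (6) and $D\le2A$ on $|y|\le1$, and use $D\le A+r\|X\|$ elsewhere. We apply this bound with $a=(1-p)\gamma$ and $a=(1-p/2)\gamma$. Both are less than $2-p\le4-p-\beta<\alpha$.

We now take the three cases of (24) in turn.

In case (I), (25) bounds the left side of (27) by a constant times $\|v\|^{k-\gamma}r^{(1-p)\gamma}$.

In case (II), (23) and (25) bound it by a constant times

$$\|v\|^{k-\gamma}r^{(2-p)\gamma}\lesssim\|z\|^{k-\gamma}r^{(3-p)\gamma-k}.$$

In case (III), (23) gives $\tau|\ell|\ge\|v\|^2/4$. The geometric mean of the first two bounds in (26) yields

$$E\big[|\ell_1|^{-\gamma}\mid Z,y\big]\lesssim\|v\|^{-\gamma}\big(D/|\psi(y)|\big)^{\gamma/2}.$$

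So the left side of (27) is at most a constant times $\|v\|^{k-\gamma}r^{(1-p/2)\gamma}$.

Since $\gamma<2$, the final exponent of $r$ is less than $2-p$ in each case. As $\|v\|\le\|z\|$, (27) follows. ∎

## Appendix C: Derivation of (21)

Here $\psi$ is given by (2), and $EA^2<\infty$. We keep the notation of Appendix B and put

$$\lambda=\eta\tau/|\ell|,\qquad\Gamma=r^\beta E(F-1),$$

so that $|t|=\lambda|\psi(y)|$.

*1) Bounds on $\Gamma$.* By (6) and the last bound in (26), $\Gamma\lesssim\lambda^\delta$ for all $\lambda$. We show that there are $\lambda_0,c_3>0$ such that

$$\Gamma\le-2c_3\qquad\text{for }\lambda\ge\lambda_0. \tag{28}$$

By (26), there is $t_0$ such that $F\le1/2$ whenever $|t|\ge t_0$. For large $\lambda$, let $L$ be the larger solution of
$$\lambda Le^{-L^2/2\sigma^2}=t_0 .$$
Then $L\to\infty$ as $\lambda\to\infty$, and $|t|\ge t_0$ on $1/2\le|y|\le L$ for large $\lambda$. We may assume $L\ge\max\{1,2\sigma\}$. Put $m=\min\{r,L\}\ge1$, and split $\Gamma$ into three parts.

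On $|y|<1/2$, we have $F\lesssim(\lambda|y|)^{-\gamma}$. By (6), this region contributes at most $O(\lambda^{-\gamma})$.

On $1/2\le|y|\le L$, we have $F-1\le-1/2$. By (7), this region contributes at most $-cm^\beta$.

On $|y|>L$, we have $|t|\le t_0\exp\big(-(|y|^2-L^2)/4\sigma^2\big)$. Hence

$$\int_{|y|>L}|t|^\delta D^{2-\delta}\,dy\lesssim L^{\beta-2}\big(A^{2-\delta}+L^{2-\delta}\big).$$

In this region, (6) gives $r^\beta q(y|Z)\lesssim(mA/L)^j$. Use $j=\delta$ for the first term and $j=\beta$ for the second. By (26), the contribution is at most a constant times

$$L^{\beta-2}(m/L)^\delta EA^2+m^\beta L^{-\delta}EA^\beta\lesssim m^\beta L^{-\delta}.$$

Altogether,
$$\Gamma\le m^\beta\big(-c+O(\lambda^{-\gamma}+L^{-\delta})\big),$$
which proves (28).

*2) The change in $r$.* We have $r_1\le r+\eta|\psi(y)|\,\|X\|$, and $\psi$ is bounded. By Young's inequality, for every $\epsilon>0$,

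$$r_1^\beta\le r^\beta\big(1+\epsilon|\psi(y)|^\delta\big)+c_\epsilon|\psi(y)|^{2-\delta}\|X\|^2 .$$

By (6) and $F\lesssim D^\gamma$, we have $r^\beta E[|\psi(y)|^\delta F]\lesssim1$. Fix $\epsilon$ so that $\epsilon$ times this quantity is at most $c_3$.

Next, Hölder's inequality, (5), and (25) with a slightly larger exponent give

$$E\big[\|X\|^2|\ell_1|^{-\gamma}\mid Z,y\big]\lesssim D^2\big(\tau|\psi(y)|\big)^{-\gamma}.$$

Since $2-\delta-\gamma=\delta>0$, (6) and (23) yield

$$E\big[|\psi(y)|^{2-\delta}\|X\|^2|\ell_1|^{-\gamma}\big]\lesssim r^{-\beta}\tau^{-\gamma}\le\|v\|^{-\gamma}\le\big(\|z\|/\|v\|^2\big)^\gamma .$$

Combining these bounds,

$$E\big[r_1^\beta|\ell_1|^{-\gamma}\big]\le(r^\beta+\Gamma+c_3)\,|\ell|^{-\gamma}+O\big((\|z\|/\|v\|^2)^\gamma\big). \tag{29}$$

*3) Conclusion.* If $\lambda\ge\lambda_0$, then (21) follows from (28) and (29).

If $\lambda<\lambda_0$, then $\Gamma$ is bounded above and $|\ell|\gtrsim\max\{\tau,|\ell|\}$. By (23), each of the three cases in (24) gives
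$$\max\{\tau,|\ell|\}\ge\|v\|^2/(4\|z\|).$$
Thus $(\Gamma+2c_3)|\ell|^{-\gamma}\lesssim(\|z\|/\|v\|^2)^\gamma$, and (29) again gives (21). ∎
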